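# A convergence theorem for crowded states of the Gaussian Thermal Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Thermal Minority Game with Gaussian strategies and information, for agents who respond only to the sign of their point difference. At zero temperature this is the best-strategy rule. For zero initial points, we prove that the volatility of the discrete game converges to a value $\sigma_*$ given by two scalar equations, without assuming a stationary state or a diffusion approximation. Below the transition line, the result holds for the sign payoff wherever $\sigma_*\ge1$, for the linear payoff wherever $\sigma_*^2\ge3$, and for both payoffs when the reduced dimension is small. In these regions small initial points have a small effect, however long the game lasts. At zero temperature and small reduced dimension, large random initial points make the game better than random.

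---

Models of competing adaptive agents test the statistical mechanics of disordered systems far from equilibrium. The simplest is the minority game (MG) [1]. Its best known feature is the way its volatility depends on $d$, the dimension of the strategy space per agent [2]. At small $d$ the agents form crowds [3] and do much worse than if they tossed coins. The Thermal Minority Game (TMG) [4] is a version with continuous strategies and noisy decisions. Garrahan, Moro and Sherrington [5] mapped its phase diagram numerically and found the crowded state to be sensitive to both the temperature and the initial points. They left the long-time solution open.

Replica [6] and generating functional [7–9] calculations locate a transition line $d_c(T)$ and predict states of high and low volatility below it. The closest earlier work is that of Marsili and Challet [10]. They replaced the game by a Langevin equation with a constant, self-consistent noise strength, identified its Gibbs measure, and sampled it numerically. These treatments are not rigorous. The main difficulty is that the noise strength is the instantaneous volatility itself. The game thus sets its own temperature, through a feedback which might oscillate, and the best-strategy rule makes this feedback discontinuous.

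Here we prove that the feedback settles, for the Gaussian game and in the regions listed in Theorem 1. We couple the game to a diffusion in equilibrium. A wrong volatility pushes the two processes apart. It can only arise, however, if many agents disagree with their equilibrium copies, and disagreement pulls the processes together. We show that the second effect wins for all $2^N$ choices of the agents at once.

The Gibbs measure is that of [10]. It is of Shcherbina–Tirozzi type, and our scalar equations are its replica-symmetric equations. Free energies and overlaps of related models are known rigorously [11–13], but we need a finer statement, which we prove directly.

We use the Gaussian version of the model, which is allowed in [5]. There are $N$ agents, and $D/N\to d>0$. The strategies $R_i^1,R_i^2$ are independent standard Gaussian vectors in $\mathbb R^D$. Put $\omega_i=(R_i^1+R_i^2)/2$ and $\xi_i=(R_i^1-R_i^2)/2$. The information is $I(t)=\Xi_t/\sqrt D$, with independent standard Gaussian vectors $\Xi_t$.

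Agent $i$ has point difference $p_i(t)$ and preference $z_i(t)=\operatorname{sgn}p_i(t)$, where $\operatorname{sgn}0=1$. The agent plays $R_i^\star(t)=\omega_i+\xi_iz_i(t)\eta_i(t)$. The $\eta_i(t)$ are independent signs of mean $\tanh(1/T)$, with $0\le T<\infty$. This is the rule used for the phase diagram of [5]. The total bid is $A(t)=\sum_iR_i^\star(t)\cdot I(t)$, and

$$p_i(t+1)=p_i(t)-N^{-1/2}f\big(A(t)/\sqrt N\big)\,\xi_i\cdot I(t).\tag{1}$$

The *sign payoff* $f=\operatorname{sgn}$ is that of the original MG. The *linear payoff* $f(x)=x$ is that of [4,5]. The instantaneous and time-averaged volatilities are

$$\sigma_t^2=\frac{|\sum_iR_i^\star(t)|^2}{ND},\qquad \sigma_{N,n}^2=\frac1{nN}\sum_{t<n}A(t)^2 .$$

Random play gives the value $1$. Limits are taken as $N\to\infty$ along any sequence $n=n(N)$ with $n/N\to\infty$. Since $n$ may grow arbitrarily fast, this covers taking $n\to\infty$ first.

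Put $\chi=\coth^2(1/T)\ge1$ and $\kappa=\sqrt{2/\pi}$. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. The predicted transition line is $d_c(T)=P(|Z|<\ell_c)$, where $E(|Z|-\ell_c)_+=\chi\ell_c$. In particular $d_c(0)\approx0.337$. For $u>0$ define a probability density and its mean sign by

$$\rho_h(x)=\frac{e^{-u|x|}\varphi(x-h)}{J(h)},\qquad m(h)=\int\operatorname{sgn}(x)\rho_h(x)\,dx .\tag{2}$$

With $a=E\,m'(wZ)$ and $Q=E\,m(wZ)^2$, the equations for $u,w>0$ are

$$ua=d,\qquad a^2w^2=d(\chi+Q).\tag{3}$$

Set

$$\sigma_*^2=\frac1{2\chi}\Big[\chi-Q+\frac{\chi+Q}{w^2}\Big].\tag{4}$$

Thus $\sigma_*\ge1$ exactly when $w\le1$.

**Theorem 1.** *Let $d<d_c(T)$. Then (3) has a unique solution. Suppose that $p(0)=0$ and that one of the following holds:*

*(a) the payoff is the sign and $\sigma_*\ge1$;*

*(b) the payoff is linear and $\sigma_*^2\ge3$;*

*(c) the payoff is either of the two and $d\le d_0$, where $d_0>0$ is an absolute constant.*

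*Then*

$$\frac1n\sum_{t<n}E|\sigma_t^2-\sigma_*^2|\to0\qquad\text{and}\qquad E|\sigma_{N,n}^2-\sigma_*^2|\to0 .$$

*Moreover $\sigma_*^2=(1+o(1))\tanh^2(1/T)/(\pi d)$ as $d\to0$, uniformly over the temperatures with $d<d_c(T)$.*

Numerically, at $T=0$ condition (a) means $d\lesssim0.21$ and (b) means $d\lesssim0.09$. For large $T$ we have $d_c(T)\sim2/(\pi\chi)$. So, at small $d$, heating lowers the limiting $\sigma^2$ from about $1/(\pi d)$ to about $1/2$. This proves, for small $d$, the gain from noise observed in [5].

**Theorem 2.** *(i) Let $d<d_c(T)$ and assume (a), (b) or (c). For each $\varepsilon>0$ there is $\varepsilon_0>0$ with the following property. If $N^{-1}\sum_i|p_i(0)|\le\varepsilon_0$ with probability tending to one, then $\limsup E|\sigma_{N,n}^2-\sigma_*^2|\le\varepsilon$.*

*(ii) Let $T=0$ and $d\le1/4$, with either payoff. Let the $p_i(0)$ be independent $N(0,\varsigma^2)$ variables, independent of the strategies. If $\varsigma\ge\varsigma_0(d)$, then $\limsup E\sigma_{N,n}^2\le Cd\log(1/d)$, with $C$ absolute.*

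We begin the proofs by rewriting the game in terms of a convex function. Below, $c$ and $C$ are positive constants independent of $N$, and "w.h.p." means with probability tending to one.

Let $X$ have rows $\sqrt2\,\xi_i$, and let $\Omega=\sqrt{2/N}\sum_i\omega_i$. Their entries are independent standard Gaussians. For $s\in\{\pm1\}^N$ and $y\in\mathbb R^D$ put

$$\begin{aligned}g(s)&=\frac{\sqrt{\chi N}\,\Omega+X^Ts}{N},&\nu(s)^2&=|g(s)|^2+d(\chi-1),\\ U(y)&=\max_s y\cdot g(s),&B(y,s)&=U(y)-y\cdot g(s)\ge0 .\end{aligned}\tag{5}$$

The maximum is attained at $s=\operatorname{sgn}(Xy)$, so $B$ measures the disagreement between $s$ and these signs. The value of $\nu$ corresponding to (4) is given by

$$\nu_*^2=2d\chi\sigma_*^2=a^2+d(\chi-Q)=a^2(1+w^2)-2dQ.$$

We use Gordon's comparison inequalities [14], combined with Gaussian concentration, in the following form. Let $\mathsf G$ be a $k\times D$ standard Gaussian matrix and $\mathsf g\in\mathbb R^k$ a standard Gaussian vector. Let $V\subset\mathbb R^k$ be compact, with radius $O(\sqrt N)$. For each $\varepsilon>0$, with probability at least $1-e^{-cN}$ and up to additive errors $\varepsilon N$,

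$$\begin{gathered}\min_{|y|=1}\max_{v\in V}v\cdot\mathsf Gy\ge E\max_{v\in V}(\mathsf g\cdot v-\sqrt D|v|),\\ E\min_{v\in V}(\mathsf g\cdot v+\sqrt D|v|)\le|\mathsf G^Tv'|\le E\max_{v\in V}(\mathsf g\cdot v+\sqrt D|v|)\quad\text{for all }v'\in V.\end{gathered}\tag{6}$$

For $d<d_c(T)$, w.h.p. we have $\|X\|_F^2=(d+o(1))N^2$ and, for all $y$ and $s$,

$$\|X\|+|\Omega|\le C\sqrt N,\qquad U(y)\ge c|y|,\qquad c\le\nu(s)\le\kappa+\sqrt{2d\chi}+o(1).\tag{7}$$

The first bound is standard. For the others take $V=\{\sqrt{\chi N}\}\times[-1,1]^N$. In the first line of (6), choose $v_i$ to be $\mathsf g_i/\ell_c$ truncated to $[-1,1]$. This gives $\min_{|y|=1}U\ge(d_c-\sqrt{dd_c})/\ell_c-o(1)$. The second line gives $|g(s)|\le\kappa+\sqrt{d(\chi+1)}+o(1)$, and hence the upper bound on $\nu$. The lower bound follows from $P(|g(s)|\le\varepsilon)\le(C\varepsilon)^D$ and a union bound over $s$.

We next collect facts about the one-site law (2). Its mean is $\bar x(h)=h-um(h)$, and

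$$m'=\operatorname{Cov}(x,\operatorname{sgn}x)>0,\qquad 1-um'=\operatorname{Var}x,\qquad(\log J)'=-um.$$

Since $\rho_h/\varphi$ is log-concave, $\rho_h$ is the image of the standard Gaussian under an increasing contraction [15]. Therefore $m'\le2\varphi\big(\Phi^{-1}(\tfrac{1+m}2)\big)\le\kappa$, and so $|m(h)|\le2\Phi(|h|)-1$. As $aw=E[Zm(wZ)]$, we obtain

$$a\le\frac{\kappa}{\sqrt{1+w^2}},\qquad a^2w^2\le Q\le\frac2\pi\arcsin\frac{w^2}{1+w^2}.\tag{8}$$

Write $\rho_h(x)=\varphi(x-\bar x)H_h(x)/K(h)$, where $H_h(x)=e^{-u(|x|-m(h)x)}\le1$ and $K=Je^{umh-u^2m^2/2}$. Then $(\log K)'=um'\bar x$ has the sign of $h$. With $K_0=K(0)=J(0)\le1$, it follows that

$$K(h)\ge K_0,\qquad\rho_h(x)\le\frac{\varphi(x-\bar x)}{K_0},\qquad K_0e^{-\kappa uh^2/2}\le J(h)\le K_0 .\tag{9}$$

Integration by parts gives $2\rho_h(0)=m'+u(1-m^2)$, while $\rho_h(0)\ge\varphi(h)/K_0$. Use this first averaged over $h=wZ$, and then at $h=0$. For a solution of (3) the result is

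$$\frac{a\kappa}{K_0}\le\min\big(\sqrt{1+w^2}\,F,\ \kappa a+d\big),\qquad F:=a^2+d(1-Q)\le\nu_*^2 .\tag{10}$$

To see that a solution exists, put $\ell=u/w$. Equations (3) become

$$\ell^2(\chi+Q)=d,\qquad \ell E[Zm]=d.$$

The variable $m(uZ/\ell)$ extends continuously to $u\in[0,\infty]$. It is $0$ at $u=0$, and at $u=\infty$ it is $Z/\ell$ truncated to $[-1,1]$. The function $\ell^2(\chi+Q)-d$ is negative for small $\ell$ and positive for large $\ell$, uniformly in $u$. Its zero set therefore contains a connected set joining $u=0$ to $u=\infty$.

At the first end $\ell E[Zm]=0<d$. At the second, $\ell^2(\chi+Q)$ increases with $\ell$ and equals $d_c$ at $\ell_c$, so $\ell<\ell_c$. There $\ell E[Zm]-d=\ell[E(|Z|-\ell)_+-\chi\ell]>0$. Hence (3) has a solution. We fix one.

The next lemma is a one-dimensional functional form of the Gaussian (B)-inequality [16], optimized over translations as in [17].

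**Lemma 1.** *For all $h,x_1\in\mathbb R$ and $r>0$,*

$$E\,H_h(x_1+rZ)\le K(h)\,r^{-um'(h)},\tag{11}$$

*with equality only if $r=1$ and $x_1=\bar x(h)$.*

*Proof.* Let $\psi=-\log H_h$ and $\zeta=x-\bar x$, where $x\sim\rho_h$. The functions $\psi'(x)$ and $\zeta$ are nondecreasing and centred, and their sum is $-(\log\rho_h)'$. Hence $\tau(x)=\rho_h(x)^{-1}\int_x^\infty\psi'\rho_h$ lies in $(0,1)$. For a function $S(\zeta)$, integration by parts gives

$$E[\psi'S]=E[\tau S'],\qquad E[\zeta S]=E[(1-\tau)S'].$$

In particular $E\tau=um'$.

Call the left side of (11) $K_1$. Let $S$ be the increasing map carrying the law of $\zeta$ to the density $\varphi(\cdot)H_h(x_1+r\,\cdot)/K_1$. The change of variables formula and the convexity of $\psi$ give

$$\begin{aligned}\log\frac{K_1}{K}&=E\big[\log S'-\tfrac12(S^2-\zeta^2)-\psi(x_1+rS)+\psi(x)\big]\\&\le E\big[\log S'+1-(1-\tau+r\tau)S'\big]-\tfrac12E(S-\zeta)^2\\&\le-E\log(1-\tau+r\tau)\le-E\tau\,\log r .\end{aligned}$$

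Equality forces $r=1$ and $S=\zeta$, and then $x_1=\bar x$. ∎

We can now describe how far the volatility can move at a given disagreement with equilibrium. Let $h=wZ$, let $x\sim\rho_h$ given $Z$, and let $G$ be an independent standard normal. For a function $s$ of $(Z,x,G)$ with values in $[-1,1]$, put $\delta=s-\operatorname{sgn}x$ and

$$\alpha=(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=E\big[(\bar x/w,\ x-\bar x,\ G,\ m)\,\delta\big].$$

These vectors form a compact convex set $\mathcal C$, invariant under $\alpha_3\mapsto-\alpha_3$. Define $b$ and $\Gamma,\nu\ge0$ by

$$\begin{gathered}ab=-w\alpha_1-\alpha_2=E|x\delta|,\qquad\Gamma^2=d\Big[1-Q-2\alpha_4-\frac{\alpha_4^2}{\chi+Q}\Big],\\ \nu^2=\alpha_1^2+(a+\alpha_2)^2+(\Gamma+\alpha_3)^2+d(\chi-1).\end{gathered}\tag{12}$$

Since $|Q+\alpha_4|=|E[ms]|\le\sqrt Q$, we have $\alpha_4\le1/4$ and $\Gamma^2\ge d(1-\sqrt Q)^2/(1+Q)$. Let $\mathcal S$ be the compact set of the resulting pairs $(b,\nu)$. If $b=0$, then $\delta=0$ and $\nu=\nu_*$.

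**Proposition.** *Let $d<d_c(T)$, let $\mu(dy)\propto e^{-uNU(y)}dy$, and put*

$$\operatorname{dev}(y)=\big||y|^2-1-w^2\big|+\Big|\frac{\Omega\cdot y}{\sqrt{\chi N}}+u\Big|+\max_{s\in\{\pm1\}^N}\operatorname{dist}\Big(\big(B(y,s)/a,\ \nu(s)\big),\ \mathcal S\Big).$$

*For each $\varepsilon>0$, $\mu(\operatorname{dev}>\varepsilon)\to0$ in probability.*

The law of $uy$ under $\mu$ does not depend on $u$. The first two terms of $\operatorname{dev}$ therefore determine $u^2(1+w^2)$ and $u^2$. This proves that the solution of (3) is unique.

*Proof.* We compute conditional moments in a planted ensemble, in the spirit of [18]. We then return to the true ensemble by a change of variables of Kac–Rice type, as in [19].

By homogeneity, $uNU$ has the Gamma law of parameter $D$ under $\mu$. By (7) it suffices to work in a large fixed ball $|y|\le L$. There, under the norm bound in (7), both $U$ and $\operatorname{dev}$ are $C$-Lipschitz in $y$ and in $(X,\Omega)/\sqrt N$.

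The planted law $\mathbb Q$ is defined as follows. Draw independent $h_i=wZ_i$, and put $m_i=m(h_i)$ and $\bar x_i=\bar x(h_i)$. The first column of $X$ is $(\bar x_i/w)_i$. The other columns are independent $N(0,\Sigma)$ vectors, where

$$\Sigma=I-\frac{mm^T}{\chi N+|m|^2}.$$

Finally $\Omega=-X^Tm/\sqrt{\chi N}$. Thus

$$g(s)=X^T(s-m)/N,\qquad e^{-uNU(y)}=\prod_iH_{h_i}\big((Xy)_i\big).$$

The density of $N(0,\Sigma)$ relative to $N(0,I)$, at $v$, is $(1+|m|^2/\chi N)^{1/2}e^{-(m\cdot v)^2/2\chi N}\le\sqrt2$.

In Steps 1–3 we condition on typical $Z_i$, so that $\sum_ium'(h_i)=D+o(N)$. Put

$$\mathbb S=\{(w,y'):|y'|=1\}\subset\mathbb R^D,\qquad\mathcal V=|\mathbb S|\prod_iK(h_i).$$

*Step 1: the total mass.* Let $I_0=\int_{\mathbb S}e^{-uNU}$. Under $\prod_i\rho_{h_i}$ the variables $x_i-\bar x_i$ are centred, with variance at most $1$. Jensen's inequality therefore gives $EI_0\ge e^{-1/2}\mathcal V$.

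Take two points of $\mathbb S$ whose components $y'$ have inner product $q$. By Lemma 1 with $r^2=1-q^2$, the expected product of their weights is at most

$$2\prod_iK(h_i)^2(1-q^2)^{-um'(h_i)/2}.$$

The density of $q$ is at most $C\sqrt D(1-q^2)^{(D-4)/2}$, so the powers cancel to leading order. Where $1-q^2$ is below a small constant, use $H\le1$ and $K\ge K_0$ instead. Hence $EI_0^2\le\mathcal V^2e^{o(N)}$.

By the Paley–Zygmund inequality, $I_0\ge\mathcal V/4$ with probability at least $e^{-o(N)}$. Now $\log I_0$ is a $C\sqrt N$-Lipschitz function of standard Gaussians, so $I_0\ge\mathcal Ve^{-o(N)}$ w.h.p. Thickening $\mathbb S$ by $1/N$ gives the same lower bound for $\int_{|y|\le L}e^{-uNU}$.

*Step 2: the mass away from $\mathbb S$.* At $y=(wl,y')$ with $|y'|=r$, the expected weight is at most $\sqrt2\prod_iEH_{h_i}(l\bar x_i+rZ)$. The radial volume factor $r^{D-2}$ cancels the powers of $r$ in (11) to leading order. Small $r$ is again handled by $H\le1$.

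On the remaining compact range, outside any neighbourhood of $(l,r)=(1,1)$, inequality (11) is uniformly strict at the sites with $h_i\in[1,2]$. These form a positive fraction of all sites. So the part of the ball outside any fixed neighbourhood of $\mathbb S$ has expected mass at most $\mathcal Ve^{-cN}$.

*Step 3: the atypical mass on $\mathbb S$.* By rotation invariance,

$$E\int_{\mathbb S\cap\{\operatorname{dev}>\varepsilon\}}e^{-uNU}\le\sqrt2\,\mathcal V\;\mathbb Q'\big(\operatorname{dev}(y)>\varepsilon\big),\qquad y=(w,1,0,\dots,0).$$

Here $\mathbb Q'$ is obtained from $\mathbb Q$ by replacing the second column of $X$ by $(x_i-\bar x_i)_i$, with independent $x_i\sim\rho_{h_i}$. We claim that this probability is at most $e^{-cN}$.

We have $(Xy)_i=x_i$. The first term of $\operatorname{dev}$ vanishes. The second concentrates at $0$, because $E[mx]=aw^2-uQ=u\chi$.

For the third, introduce independent standard normals $\mathsf g_i$ and put

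$$\alpha(s)=\frac1N\sum_i(\bar x_i/w,\ x_i-\bar x_i,\ \mathsf g_i,\ m_i)(s_i-\operatorname{sgn}x_i).$$

The support function of $\{\alpha(s)\}$ is an average of independent sub-Gaussian variables, and its mean tends to the support function of $\mathcal C$. Fix $\varepsilon'>0$ and use a finite net of directions. For all $(x_i)$ outside a set of probability $e^{-cN}$, the following two statements hold.

- With $\mathsf g$-probability at least $1/2$, every $\alpha(s)$ is within $\varepsilon'$ of $\mathcal C$.
- Up to errors $\varepsilon'$, the first two coordinates of $g(s)$ are $\alpha_1(s)$ and $a+\alpha_2(s)$, and $m\cdot(s-m)/N=\alpha_4(s)$.

Also $B(y,s)=-w\alpha_1(s)-\alpha_2(s)$ exactly.

The remaining coordinates of $g(s)$ form the vector $\mathsf G^Tv/N$, where $v=\Sigma^{1/2}(s-m)$ and $\mathsf G$ is an independent standard Gaussian matrix. Split $\{\pm1\}^N$ into boundedly many classes, on each of which $\alpha_1,\alpha_2,\alpha_4$ vary by at most $\varepsilon'$. On a class, $\sqrt D|v|/N=\Gamma+O(\sqrt{\varepsilon'})$. By (6), except with probability $e^{-cN}$,

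$$\big||\mathsf G^Tv|/N-\Gamma\big|\le W+O(\sqrt{\varepsilon'}),\qquad W=E_{\mathsf g}\max_{\text{class}}\alpha_3(s).$$

Here we used that $\Sigma^{1/2}-I$ has rank one. The maximum defining $W$ concentrates, so $(\alpha_1,\alpha_2,W,\alpha_4)$ is within $O(\varepsilon')$ of $\mathcal C$. By convexity and symmetry, the same holds with $W$ replaced by any number in $[-W,W]$. Comparison with (12) proves the claim, once $\varepsilon'$ is small.

By Lipschitz continuity, Step 3 extends to a small neighbourhood of $\mathbb S$, with $2\varepsilon$ in place of $\varepsilon$. Let $\mathcal G$ be the rotation invariant set of pairs $(X,\Omega)$ satisfying the norm bound in (7) and

$$\int_{|y|\le L,\ \operatorname{dev}>2\varepsilon}e^{-uNU}\le e^{-cN}\int_{|y|\le L}e^{-uNU}.\tag{13}$$

Steps 1–3 and Markov's inequality give $\mathbb Q(\mathcal G)\to1$.

*Step 4: return to the true ensemble.* Define $\mathsf m$ by $\mathsf m(\bar x(h))=m(h)$. Its derivative $m'/(1-um')$ is positive. It is bounded, because (9) bounds $\operatorname{Var}x$ from below. For $X$ of full rank, $v\mapsto X^T\mathsf m(Xv)$ is the gradient of a strictly convex function, and so is injective.

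Let $\mathcal G^+$ be the unit neighbourhood of $\mathcal G$ in the Frobenius norm. Substituting $\sqrt{\chi N}\,\Omega=-X^T\mathsf m(Xv)$ gives

$$P(\mathcal G^+)\ge\int_{w\le|v|\le w+1/N}E\bigg[1_{\mathcal G^+}\frac{e^{-|X^T\mathsf m(Xv)|^2/2\chi N}}{(2\pi\chi N)^{D/2}}\det(X^T\mathsf DX)\bigg]dv,\tag{14}$$

where $\mathsf D=\operatorname{diag}\mathsf m'(Xv)$.

Rotate $v$ onto the first axis. Replacing $|v|$ by $w$ rescales the first column of $X$ by $1+O(1/N)$. On $\mathcal G$ this costs a bounded factor and stays within $\mathcal G^+$. Now change the law of $X$ to $\mathbb Q$. Besides the determinant, this leaves three factors, each given w.h.p. up to $e^{o(N)}$.

- The volume of the shell is $(2\pi ew^2/D)^{D/2}$.
- The last $D-1$ columns contribute $(2\pi N(\chi+Q))^{-D/2}$.
- The first column contributes $e^{D/2}\prod_i(1-um'(h_i))$. Indeed, by (3),

$$\tfrac12E\big[Z^2-(\bar x/w)^2\big]-\frac{(E[m\bar x])^2}{2\chi w^2}=ua-\frac{u^2(\chi+Q)}{2w^2}=\frac d2 .$$

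We claim that, w.h.p. under $\mathbb Q$,

$$\det(X^T\mathsf DX)\ge e^{-o(N)}\Big(\frac D{eu}\Big)^D\prod_i\frac1{1-um'(h_i)}.\tag{15}$$

For an independent standard Gaussian matrix $\mathsf G$, the Cauchy–Binet formula gives

$$E\det(\mathsf G^T\mathsf D\mathsf G)=D!\,u^{-D}\,\Pi\,\prod_i(1-um'(h_i))^{-1}.$$

Here $\Pi$ is the probability that independent Bernoulli variables of means $um'(h_i)$ sum to $D$. Their sum has mean $D+o(N)$ and variance of order $N$, so $\Pi=e^{-o(N)}$.

For fixed $\varepsilon'$, the function $M\mapsto\log\det(M^T\mathsf DM+\varepsilon'NI)$ has a bounded Lipschitz constant in the Frobenius norm. We can arrange $\|X-\mathsf G\|_F=O(\sqrt N)$. Gaussian concentration thus proves (15) with $\varepsilon'NI$ added to the matrix.

To let $\varepsilon'\to0$ it suffices that $X^T\mathsf DX\succeq cNI$. Keep the $\lceil(1+d)N/2\rceil$ rows with smallest $|Z_i|$, on which $\mathsf D\ge c$. Since $\Sigma\succeq I/2$, whitening these rows changes singular values by bounded factors. It produces a standard Gaussian matrix with one column replaced by a fixed vector of length of order $\sqrt N$. By rotation invariance, its least singular value is comparable to that of a rectangular Gaussian matrix, and so is at least $c\sqrt N$ w.h.p. This proves (15).

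The product of the three factors with (15) is $[dw^2/(u^2(\chi+Q))]^{D/2}e^{-o(N)}$, and the bracket equals $1$ by (3). Hence $P(\mathcal G^+)\ge e^{-o(N)}$. By Gaussian concentration, $(X,\Omega)$ lies w.h.p. within $o(\sqrt N)$ of $\mathcal G$. Such a displacement changes $U$ and $\operatorname{dev}$ by $o(1)$ on the ball. So (13) holds w.h.p. with $3\varepsilon$ and $c/2$ in place of $2\varepsilon$ and $c$. ∎

The next lemma is the inequality that stabilizes the feedback. It is the only place where (a)–(c) are used. Put $\gamma=1/2$ for the sign payoff and $\gamma=1$ for the linear payoff.

**Lemma 2.** *Assume (a), (b) or (c). If $(b,\nu)\in\mathcal S$, $b>0$ and $0<\nu\le\kappa+\sqrt{2d\chi}$, then*

$$\big|(\nu/\nu_*)^\gamma-1\big|<\sqrt b .\tag{16}$$

*Proof.* Given $(Z,G)$, the measure $|\delta|\rho_h\,dx$ has density at most $\kappa/K_0$. Its masses $M_\pm$ on the two half-lines therefore satisfy

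$$E(M_+^2+M_-^2)\le2a\kappa b/K_0 .\tag{17}$$

As $\alpha_4=E[m(M_--M_+)]$, (10) gives $d\alpha_4^2\le RFb$, where $R=2dQ\sqrt{1+w^2}$.

We also use the following observation. Suppose that a random vector $Y$ has density at most $M$ times the standard Gaussian density, and that $x=l\cdot Y$. Then $\kappa l/|l|+E[Y\delta]/M$ is the Gaussian integral of $y$ against a function with values in $[-1,1]$. Its norm is thus at most $\kappa$. Squaring gives

$$|E[Y\delta]|^2\le2M\kappa ab/|l| .$$

Put $\vartheta=\kappa u$, and assume for now that $\vartheta<1$ and $\vartheta w^2<1$. First take $Y=(\bar x/w,\,x-\bar x,\,G)$ and $l=(w,1,0)$. By (9), $|\bar x/w|\le|Z|$ and $1-um'\ge1-\vartheta$, we may take $1/M=K_0(1-\vartheta)$. With (10),

$$\alpha_1^2+\alpha_2^2+\alpha_3^2\le\frac{2Fb}{1-\vartheta}.\tag{18}$$

Next take $Y=(\sqrt{1-\vartheta w^2}\,Z,\ x-h,\ G)$. Now $1/M=K_0\sqrt{1-\vartheta w^2}$ and $l=(w/\sqrt{1-\vartheta w^2},1,0)$. Put $\Gamma_0=\sqrt{d(1-Q)}$ and

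$$\mathcal P=(0,a,\Gamma_0)\cdot E[Y\delta]=a\alpha_2-d\alpha_4+\Gamma_0\alpha_3 .$$

Splitting $(0,a,\Gamma_0)$ into its components along and across $l$ gives

$$|\mathcal P/F+jb|\le\Lambda\sqrt b,\qquad\Lambda=\sqrt{2k(1-j)},\tag{19}$$

where

$$j=\frac{a^2}{F}\cdot\frac{1-\vartheta w^2}{1+w^2-\vartheta w^2},\qquad k^2=\frac{1+w^2}{1+w^2-\vartheta w^2}.$$

From (12) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\nu^2&=\nu_*^2+2\mathcal P+\alpha_1^2+\alpha_2^2+\alpha_3^2+2(\Gamma-\Gamma_0)\alpha_3-\frac{d\alpha_4^2}{\chi+Q},\\ \nu\nu_*&\ge\nu_*^2+\mathcal P-\frac12(\Gamma-\Gamma_0)^2-\frac{d\alpha_4^2}{2(\chi+Q)}.\end{aligned}$$

For an upper bound on $\nu$ we may assume $\alpha_3\ge0$, by symmetry, and use $\Gamma-\Gamma_0\le d|\alpha_4|/\Gamma_0$. For a lower bound, the estimates following (12) give

$$|\Gamma-\Gamma_0|\le L_Q\sqrt d\,|\alpha_4|,\qquad L_Q=\frac{9/4}{\sqrt{1-Q}+(1-\sqrt Q)/\sqrt{1+Q}} .$$

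Write $r=\nu/\nu_*$. We obtain

$$r^2\le1+\frac F{\nu_*^2}\big[2\Lambda\sqrt b+(C_+-2j)b\big],\qquad C_+=\frac2{1-\vartheta}+\sqrt{\frac{8R}{(1-\vartheta)(1-Q)}},\tag{20}$$

$$r\ge1-\frac F{\nu_*^2}\big[\Lambda\sqrt b+(j+C_-)b\big],\qquad C_-=\tfrac12(1+L_Q^2)R.\tag{21}$$

Also $w\alpha_1+(a+\alpha_2)=a(1-b)$ and $\nu_*^2\le a^2(1+w^2)$, so

$$r\ge\frac{1-b}{1+w^2}.\tag{22}$$

For $b\ge1$ the lower bound required by (16) is automatic.

We now bound the constants. By (3) and (8),

$$d\le\frac{a^2w^2}{1+a^2w^2},\qquad u\le\frac{aw^2}{1+a^2w^2},\qquad a^2w^2\le\frac{\kappa^2w^2}{1+w^2}.$$

In case (a), $w\le1$ and $F\le2a^2$. In case (b), $a^2\ge\nu_*^2-d\chi\ge\frac56\nu_*^2$, so $F\le1.2a^2$. In that case (4) also gives $w^2\le(1+Q)/(5+Q)$, and iterating this with (8) gives $w^2\le0.22$. Substitution yields the following upper bounds, and a lower bound for $j$.

| | $w^2$ | $Q$ | $d$ | $\vartheta$ | $R$ | $k$ | $\Lambda$ | $C_+$ | $C_-$ | $j\ge$ |
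|---|---|---|---|---|---|---|---|---|---|---|
| (a) | 1 | 1/3 | 0.242 | 0.342 | 0.229 | 1.1 | 1.34 | 5.1 | 0.53 | 0.19 |
| (b) | 0.22 | 0.116 | 0.103 | 0.114 | 0.027 | 1.011 | 0.81 | 2.79 | 0.05 | 0.679 |

For $\sqrt b\le0.35$ the bracket in (21) decreases in $j$, so the lower bound on $j$ may be inserted there.

*Case (a).* By (20), $r^2\le1+2.68\sqrt b+5.1b<(1+\sqrt b)^4$. For $\sqrt b\le0.35$, (21) gives $r\ge1-1.6\sqrt b>(1-\sqrt b)^2$. For $0.35<\sqrt b<1$, (22) gives $r>(1-\sqrt b)^2$.

*Case (b).* For $\sqrt b\le0.8$, (20) gives $r^2\le1+1.62\sqrt b+1.44b<(1+\sqrt b)^2$. For larger $b$, note that (10) implies $\kappa\le(1+w^2)\nu_*$. The hypothesis on $\nu$ then gives $r\le1.22+1/\sigma_*<1.8$. For $\sqrt b\le0.23$, (21) gives $r\ge1-0.98\sqrt b$. For $0.23<\sqrt b<1$, (22) gives $r>1-\sqrt b$.

*Case (c).* It suffices to treat $\gamma=1$, and to prove (16) eventually along any sequence of parameters for which $d\to0$ and $w$ has a limit in $[0,\infty]$. Note that $u/w\le\sqrt d\to0$.

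Suppose the limit of $w$ is finite. Then $u\to0$ and $a^2(1+w^2)\to\kappa^2$, so $\nu_*\to\kappa$. Also $k\to1$, $C_+\to2$ and $C_-\to0$. Both $j$ and $F/\nu_*^2$ tend to $j_0=\lim(1+w^2)^{-1}$. We have

$$j_0\sqrt{2(1-j_0)}<0.55,\qquad j_0^2\lim w^2=j_0(1-j_0)\le\tfrac14 .$$

So eventually (20) gives $r^2\le1+1.1\sqrt b+0.6b$, and (21) gives $r\ge1-0.8\sqrt b$ for $\sqrt b\le w^2$. For $w^2<\sqrt b<1$ use (22).

Suppose instead that $w\to\infty$. Then $m(wZ)\to\operatorname{sgn}Z$, so $aw\to\kappa$, $a\to0$, and again $\nu_*\to\kappa$. Put $e_0^2=a\kappa b/K_0$, which is at most $(\kappa a+d)b$ by (10). By (17), each of $|\alpha_1|,|\alpha_3|,|\alpha_4|$ and $E|\delta|$ is at most $2\min(1,e_0)$. Moreover $\alpha_2^2\le2E|\delta|$ and $a|\alpha_2|\le\min(2,\,e_0^2+\kappa|\alpha_1|)$. By (12), $|\nu^2-\nu_*^2|\le Ce_0$ with $C$ absolute. Hence $|r-1|=o(1)\sqrt b$, uniformly on $\mathcal S$. ∎

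The last case also shows that $\nu_*\to\kappa$ uniformly as $d\to0$. This is the final assertion of Theorem 1.

We turn to the dynamics, and prove the rest of Theorem 1 together with Theorem 2(i). Fix strategies satisfying (7), and initial points with $N^{-1}\sum_i|p_i(0)|\le\varepsilon_0\le1$. Write $g_t=g(z(t))$ and $\nu_t=\nu(z(t))$, and let $E_t$ denote expectation given the past. Put

$$\hat g_t=\frac{\sqrt{2\chi}}N\sum_iR_i^\star(t),\qquad\text{so that}\qquad\sigma_t^2=\frac{N|\hat g_t|^2}{2\chi D}.$$

Then $E_t\hat g_t=g_t$ and $E_t|\hat g_t|^2=\nu_t^2+o(1)$. The norm $|\hat g_t|$ is a convex $CN^{-1/2}$-Lipschitz function of the independent signs $\eta_i(t)$, so its conditional variance is $O(1/N)$.

Let $\lambda=2a/\nu_*^2$ for the linear payoff and $\lambda=2a\kappa/\nu_*$ for the sign payoff. Since $f$ is homogeneous, (1) can be written

$$p(t)=p(0)+k_NXy_t,\qquad y_{t+1}=y_t-\frac\lambda Df(\hat g_t\cdot\Xi_t)\,\Xi_t,\qquad y_0=0,\tag{23}$$

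where $k_N$ has a positive limit. Since $z(t)=\operatorname{sgn}p(t)$, it follows that $y_t\cdot g_t\ge U(y_t)-C\varepsilon_0$.

Put $\bar\tau_t=\lambda/D$ for the linear payoff and $\bar\tau_t=\lambda\kappa/(D\nu_t)$ for the sign payoff. In both cases $\bar\tau_t$ is of order $1/D$, and

$$E_t(y_{t+1}-y_t)=-\bar\tau_t\,(g_t+o(1)),\qquad E_t|y_{t+1}-y_t|^2\le C/D .\tag{24}$$

By (7), $E|y_{t+1}|^2-E|y_t|^2\le(C-cE|y_t|)/D$. Hence $\sum_{t<n}E|y_t|\le Cn$.

The equilibrium copy is the stationary diffusion

$$d\tilde y=-\tilde g\,d\theta+\sqrt{2/(uN)}\;d\mathcal W,\qquad\tilde g=g(\operatorname{sgn}X\tilde y)=\nabla U(\tilde y)\ \text{ a.e.},\qquad\tilde y(0)\sim\mu .$$

Here $\mathcal W$ is a Brownian motion. The drift is bounded, so there is a unique strong solution [20].

Set $\theta_0=0$ and couple round $t$ of the game to the diffusion as follows.

1. Draw the signs $\eta_i(t)$, and put $\hat e=\hat g_t/|\hat g_t|$.
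2. Draw a standard normal $\zeta$. Put $\tau_t=\bar\tau_t\zeta^2$ for the linear payoff and $\tau_t=\bar\tau_t$ for the sign payoff.
3. Run the diffusion from $\theta_t$ to $\theta_{t+1}=\theta_t+\tau_t$. Write the increment of $\mathcal W$ as $\sqrt{\tau_t}\,\Xi'$.
4. Give the agents the information $\Xi_t=\zeta\hat e-\operatorname{sgn}(\zeta)\,[\Xi'-(\Xi'\cdot\hat e)\hat e]$.

Given the past and the signs, $\Xi_t$ is standard Gaussian. So the game has its correct law.

Let $\Delta_t=y_t-\tilde y(\theta_t)$. Up to a vector whose $L^2$ norm is $O(1/D)$,

$$\Delta_{t+1}-\Delta_t=\Big[\frac\lambda D\big|f(|\hat g_t|\zeta)\big|-\sqrt{\frac{2\tau_t}{uN}}\Big]\Xi' .$$

Since $D/(uN)\to a$, our choice of $\lambda$ gives, for both payoffs,

$$E_t|\Delta_{t+1}-\Delta_t|^2=2a\bar\tau_t\big[(\nu_t/\nu_*)^\gamma-1\big]^2+o(1/D).$$

For the drift we use

$$(y_t-\tilde y)\cdot(g_t-\tilde g)=y_t\cdot(g_t-\tilde g)+B(\tilde y,z(t))\ge B(\tilde y,z(t))-C\varepsilon_0 .$$

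During one round $\tilde y$ moves by $O(D^{-1/2})$ in $L^2$. Therefore

$$\begin{aligned}E_t|\Delta_{t+1}|^2-|\Delta_t|^2\le{}&-2E_t\int_{\theta_t}^{\theta_{t+1}}\Big\{B(\tilde y,z(t))-a\big[(\nu_t/\nu_*)^\gamma-1\big]^2\Big\}d\theta\\&+\frac{C\varepsilon_0+o(1)(1+|\Delta_t|)}D .\end{aligned}\tag{25}$$

Fix $\varepsilon>0$. By the Proposition, Lemma 2, (7) and compactness, the expression in braces is at least

$$c_\varepsilon1\{|\nu_t-\nu_*|>\varepsilon\}-e_N(\tilde y).$$

Here $c_\varepsilon>0$, $0\le e_N\le C$, and $\int e_N\,d\mu\to0$ in probability. The function $e_N$ does not depend on $z(t)$, because the Proposition is uniform in $s$. Thus no information about the law of the game is needed.

By stationarity, the Cauchy–Schwarz inequality and $E\theta_n^4\le C(n/D)^4$, every function $\psi\ge0$ satisfies

$$E\int_0^{\theta_n}\psi(\tilde y)\,d\theta\le\|\psi\|_{L^2(\mu)}\int_0^\infty P(\theta_n>\theta)^{1/2}d\theta\le C\frac nD\|\psi\|_{L^2(\mu)} .$$

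Take $\psi=|y|$, whose norm is bounded by (7) and the Gamma law of $uNU$. This gives $\sum_{t<n}E|\Delta_t|\le Cn$. Now take $\psi=e_N$, sum (25), and use $E|\Delta_0|^2\le C$. We find

$$\frac1n\sum_{t<n}P(|\nu_t-\nu_*|>\varepsilon)\le C_\varepsilon\Big(\frac Dn+\varepsilon_0\Big)+o(1).$$

We have $\sigma_t^2=\nu_t^2/(2d\chi)+o(1)$ in conditional mean. Also $\sigma_t^2\le C(\|X\|+|\Omega|)^2/N$ always holds, so exceptional strategies contribute nothing in the limit. Finally, $A(t)^2/N-\sigma_t^2$ are martingale differences with bounded second moments. Taking $\varepsilon_0=0$ proves Theorem 1. Taking first $\varepsilon$ and then $\varepsilon_0$ small proves Theorem 2(i). ∎

It remains to prove Theorem 2(ii). Choose $\lambda$ in (23) so that $k_N=1$. At $T=0$ the first identity in (24) has no error term.

By (7), the convex function $\Omega\cdot y/\sqrt N+\|p(0)+Xy\|_1/N$ has a minimizer $y^*$, with $|y^*|\le C\varsigma$ w.h.p. Put $p^*=p(0)+Xy^*$. Optimality gives $s^*\in[-1,1]^N$ with $g(s^*)=0$, and with $s_i^*=\operatorname{sgn}p_i^*$ whenever $p_i^*\ne0$. Hence

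$$(y_t-y^*)\cdot g_t=\frac1N(p(t)-p^*)\cdot(z(t)-s^*)\ge\frac2N\sum_{i:\,z_i(t)\ne s_i^*}|p_i^*| .$$

Apply (24) to $|y_t-y^*|^2$. It shows that the time average of the left side has expectation at most $C_d+o(1)$, with $C_d$ independent of $\varsigma$.

A $2D\times(D+1)$ standard Gaussian matrix has least singular value below $\varepsilon\sqrt D$ with probability at most $(4\varepsilon)^D$ [21]. Apply this to every set of $2D$ rows of $(p(0)/\varsigma,\,X)$. By a union bound, w.h.p. fewer than $2D$ of the $|p_i^*|$ are below $c_d\varsigma$. So $z(t)-s^*$ has at most $3D$ nonzero entries, except during an expected fraction $C_d/\varsigma$ of the rounds.

By another union bound, w.h.p. every submatrix of $3D$ rows of $X$ has norm at most $C\sqrt{D\log(1/d)}$, with $C$ absolute. Since $g_t=X^T(z(t)-s^*)/N$, the nonexceptional rounds have $\sigma_t^2\le Cd\log(1/d)$. The other rounds contribute at most $C_d/\varsigma$. This proves the claim for large $\varsigma$. ∎

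For small $d$ at zero temperature, the same strategies therefore sustain $\sigma^2\approx1/(\pi d)$ or $\sigma^2=O(d\log(1/d))$ for arbitrarily long times, according to the size of the initial points. This confirms the sensitivity reported in [5]. It also shows that the crowded state survives random initial points of small fixed size.

We have not proved convergence throughout $d<d_c(T)$. At $T=0$ the remaining ranges are roughly $0.21<d<d_c$ for the sign payoff and $0.09<d<d_c$ for the linear one. The Proposition and the coupling hold there too, so convergence follows at any point where the one-site inequality (16) can be verified. Our proof uses rotation invariance, and games with binary strategies or real histories will need a further argument.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

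[3] N. F. Johnson, M. Hart and P. M. Hui, Physica A **269**, 1 (1999).

[4] A. Cavagna, J. P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[5] J. P. Garrahan, E. Moro and D. Sherrington, Phys. Rev. E **62**, R9 (2000).

[6] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[7] J. A. F. Heimel and A. C. C. Coolen, cond-mat/0012045.

[8] A. C. C. Coolen, J. A. F. Heimel and D. Sherrington, cond-mat/0106635.

[9] A. C. C. Coolen and J. A. F. Heimel, cond-mat/0107600.

[10] M. Marsili and D. Challet, cond-mat/0102257.

[11] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003); M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I, Ch. 3 (Springer, 2011).

[12] J. Barbier, W.-K. Chen, D. Panchenko and M. Sáenz, arXiv:2107.06936.

[13] F. Camilli, P. Contucci and E. Mingione, arXiv:2612.04291.

[14] Y. Gordon, Israel J. Math. **50**, 265 (1985); C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. COLT (2015).

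[15] L. A. Caffarelli, Commun. Math. Phys. **214**, 547 (2000).

[16] D. Cordero-Erausquin, M. Fradelizi and B. Maurey, J. Funct. Anal. **214**, 410 (2004).

[17] B. Ammari, arXiv:2611.22749.

[18] E. Bolthausen, *A Morita type proof of the replica-symmetric formula for SK* (2018); J. Ding and N. Sun, *Capacity lower bound for the Ising perceptron*, Proc. STOC (2019).

[19] A. Maillard, G. Ben Arous and G. Biroli, *Landscape complexity for the empirical risk of generalized linear models*, Proc. MSML (2020).

[20] A. Yu. Veretennikov, Math. USSR Sb. **39**, 387 (1981).

[21] N. Halko, P.-G. Martinsson and J. A. Tropp, SIAM Rev. **53**, 217 (2011), Prop. 10.4.
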